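# A classification of language families by learnability from examples and from queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

For indexable classes of recursive languages, learning in the limit from text is equivalent to learning with disjointness queries, and behaviorally correct learning is equivalent to learning in the limit with the halting oracle. Jain, Lange, and Zilles asked what causes these equalities. They showed that both fail even for uniformly r.e. classes of recursive languages.

We show that both equalities hold for every class of languages with a common recursive time bound, for instance for every class of context-sensitive languages. The class itself need not be effectively given. More generally, consider any family of r.e. languages that includes the regular languages and is closed under a few regular operations. For each equality we give a condition, not mentioning learners, that is necessary and sufficient for it to hold on all subclasses of the family. Consequently, the eight inference types compared by Jain, Lange, and Zilles form one of exactly four hierarchies on such a family.

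If the family is closed under joining a language with its complement, the first equality holds *if and only if* there is a common recursive time bound. For unions of polynomially closed deterministic time classes, the same is true of the second. Within a uniformly r.e. family, neither equality is affected by requiring the target classes to be uniformly r.e.

*Key words:* Inductive inference, query learning, formal languages, computational complexity, recursion theory

## 1 Introduction

A learner in Gold's model [10] reads examples of an unknown language and may revise its conjecture finitely often. A learner in Angluin's model [3] questions a teacher and makes a single conjecture. Lange and Zilles [14] discovered that these different protocols often have the same power on indexable classes of recursive languages. Two central instances are

$$DisQ=LimTxt\qquad\text{and}\qquad BcTxt=LimTxt[K].$$

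The first says that disjointness queries about r.e. languages are worth exactly as much as learning in the limit. The second implies that a behaviorally correct learner can replace any learner using superset queries about r.e. languages. It also gives behaviorally correct learning an exact description by queries (see Lemma 1).

Jain, Lange, and Zilles [11] set out to find the reason for such coincidences. They examined two candidates: the recursiveness of the languages and the enumerability of the class. The two together do not suffice for either equality, and [11] concludes that indexability of the target class is the decisive assumption. This leaves open what exactly makes the equalities true. It also leaves open whether they hold for arbitrary classes of, say, context-free languages.

We answer both questions. Fix a *universe*, that is, a family of r.e. languages containing the regular languages and having weak closure properties. The levels of the Chomsky hierarchy and complexity classes such as P, NP, and PSPACE are universes. We compare inference types on *all* subclasses of a universe and obtain the following.

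- The first equality holds exactly if the universe has a *disjunction property*. Roughly, true statements of the form "one of these words is not in $L$" can be resolved effectively (Theorem 2).
- The second equality holds exactly if the universe is *eventually finitely generated*. This means that there is an effective sequence of deductive calculi such that each language is finitely axiomatizable in almost all of them (Theorem 4).
- These two properties determine every inclusion among the eight inference types of [11] on the universe. They are independent, so exactly four hierarchies occur (Theorems 9 and 10).
- A common recursive time bound implies both properties. It is equivalent to the first in universes closed under $L\mapsto aL\cup b\overline L$, and to the second in unions of polynomially closed time classes (Theorems 3 and 7).
- Inside a uniformly r.e. universe, restricting attention to uniformly r.e. target classes restores neither equality (Corollary 12).

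Thus indexability matters for these two equalities only because it bounds the complexity of the individual languages. In particular, the counterexamples in [11] cannot be replaced by classes of primitive recursive languages.

The closest earlier positive result, besides [14], is due to Baliga, Case, and Jain [4]: an indexable class with finite tell-tales is behaviorally correctly learnable. Corollary 6 extends this to a characterization for arbitrary classes with a common recursive time bound. Stephan and Ventsov [18] linked behaviorally correct learning to finite generation for the ideals of a recursive ring. Our converses have a counterpart in function learning. Ott and Stephan [15] proved that hyperrobust learning in the limit forces a class into an enumerable family of total functions, whereas hyperrobust behaviorally correct learning does not.

## 2 Preliminaries

For recursion theory see Rogers [16]. Languages are subsets of $\Sigma^*=\{w_0,w_1,\dots\}$, where $\Sigma$ is finite and contains $a$ and $b$. All target languages are non-empty and r.e. We write $(W_e)_{e\in\mathbb N}$ for a standard numbering of the r.e. languages and $K$ for the halting problem. An additional subscript $s$ denotes the finite part of an r.e. set enumerated in $s$ steps; this part is empty for $s=0$. Finite sets are given by canonical indices.

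A class is *uniformly r.e.* if it equals $\{W_{f(i)}\mid i\in\mathbb N\}$ for a recursive $f$. It is *indexable* if it has a listing $(L_i)_{i\in\mathbb N}$ for which "$w\in L_i$" is decidable. We will use that every $\Pi_2$ predicate of $c$ can be written as "$Z_c$ is infinite" with uniformly r.e. sets $Z_c$.

### 2.1 Gold-style language learning

A *text* for $L$ is an infinite sequence with range $L$. The range of a finite sequence $\sigma$ is $content(\sigma)$, and $\sigma$ is *over* $L$ if $content(\sigma)\subseteq L$.

A learner $M$ computes indices from finite sequences. It learns $L$ *in the limit* if, on every text for $L$, its outputs converge to some $e$ with $W_e=L$ [10]. It learns $L$ *behaviorally correctly* if, on every text for $L$, almost all its outputs are indices of $L$ [7]. A limit learner is *conservative* if, on texts for target languages, it abandons $e$ only after seeing a word outside $W_e$ [2].

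The corresponding collections of learnable classes are $LimTxt$, $BcTxt$, and $ConsvTxt$. Limit learners with oracle $K$ define $LimTxt[K]$. As usual, learners for $LimTxt$, $BcTxt$, and $LimTxt[K]$ are taken to be total.

A sequence $\sigma$ over $L$ is *stabilizing* for $M$ on $L$ if $M(\sigma\tau)=M(\sigma)$ for all $\tau$ over $L$. We use the standard locking sequence facts [6,9]. If $M$ learns $L$ in the limit, a non-empty stabilizing sequence exists, and every stabilizing $\sigma$ satisfies $W_{M(\sigma)}=L$. If $M$ learns $L$ behaviorally correctly, some $\sigma$ over $L$ satisfies $W_{M(\sigma\tau)}=L$ for all $\tau$ over $L$.

### 2.2 Language learning via queries

Let $L$ be the target. A *superset query* about $V$ asks whether $L\subseteq V$, and a *disjointness query* asks whether $L\cap V=\emptyset$. The answer is 'yes' or 'no'. After finitely many queries the learner must halt with an index of $L$.

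If queries and hypotheses are $W$-indices, we obtain $SupQ$ and $DisQ$. If they refer to a uniformly $K$-r.e. family, we obtain $SupQ_K$ and $DisQ_K$. In [11] these types carry the subscripts 'r.e.' and '$K$-r.e.'.

A *run* of a query learner is a finite sequence of answers after exactly which it halts with a hypothesis. The set of runs is r.e. The languages queried in a run are its *yes-languages* and *no-languages*, according to the answers.

### 2.3 Universes

A *universe* is a class $\mathcal U$ of non-empty r.e. languages such that

- $\mathcal U$ contains all non-empty regular languages;
- if $L\in\mathcal U$ and $R$ is regular, then $aL$, $bL$, $a^*bL$, and $L\cup R$ belong to $\mathcal U$.

When naming universes we tacitly omit the empty language. A universe is *symmetric* if it contains $aL\cup b\overline L$ whenever it contains $L$.

A class is *bounded* if it is a subclass of an indexable class. Equivalently, there is one recursive $t$ such that each member is decidable in time $O(t)$. (Maximize running times for one direction, and list clocked machines for the other.)

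For inference types $I$ and $J$, we say that $I\subseteq J$ *on* $\mathcal U$ if every subclass of $\mathcal U$ in $I$ is also in $J$. Equality and proper inclusion ($\subset$) on $\mathcal U$ are understood likewise.

## 3 Learning indexable and arbitrary classes

For indexable target classes, Lange and Zilles [14] established

$$ConsvTxt\subset DisQ=LimTxt\subset SupQ\subset BcTxt=LimTxt[K]=DisQ_K=SupQ_K .$$

For arbitrary target classes, Jain, Lange, and Zilles [11] showed that the valid inclusions are the following and their consequences:

$$\begin{gathered}
ConsvTxt\cup DisQ\subseteq LimTxt\subseteq SupQ\cap BcTxt,\\
SupQ\cup BcTxt\subseteq LimTxt[K]\subseteq DisQ_K\subseteq SupQ_K .
\end{gathered}\tag{$*$}$$

We first describe two of these types without learners. A *certificate* for a class $\mathcal C$ is a pair $(D,e)$, with $D\subseteq W_e$ finite and non-empty, such that

$$L\in\mathcal C\ \text{ and }\ D\subseteq L\subseteq W_e\quad\Longrightarrow\quad L=W_e .$$

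The language $W_e$ need not belong to $\mathcal C$. A *certificate system* for $\mathcal C$ is a set of certificates that contains, for each $L\in\mathcal C$, some $(D,e)$ with $W_e=L$.

We also write $(D,V)$ when an index of $V$ is at hand. If $(D,V)$ is a certificate, so is $(D,V')$ whenever $D\subseteq V'\subseteq V$. Moreover, $(F,F)$ is a certificate for every finite $F\neq\emptyset$.

The next lemma adapts the tell-tale arguments of [2,8] and the oracle simulations of [11,14].

**Lemma 1** *Let $\mathcal C$ be a class of non-empty r.e. languages.*

1. *$\mathcal C\in SupQ$ iff $\mathcal C$ has a $\Sigma_2$ certificate system.*
2. *$\mathcal C\in LimTxt[K]$ iff $\mathcal C$ has a $\Sigma_3$ certificate system.*
3. *$\mathcal C$ has a $\Sigma_3$ certificate system iff it is learnable with disjointness queries about uniformly $K$-r.e. languages and a $W$-index as the final hypothesis.*

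*Proof. ad 1.* For a run $\rho$ of a $SupQ$-learner, let $V_\rho$ be the intersection of the hypothesized language and all yes-languages. Take all pairs $(D,V_\rho)$ such that $\emptyset\ne D\subseteq V_\rho$ and no no-language contains $D$. This is a $\Sigma_2$ set. If $L\in\mathcal C$ and $D\subseteq L\subseteq V_\rho$, then $\rho$ is the true run on $L$, so $L=V_\rho$. The true run on any $L\in\mathcal C$ supplies such a pair.

Conversely, a superset query about $\Sigma^*\setminus\{w\}$ decides whether $w\in L$. A query about the language that is $\Sigma^*$ if $k\in K$, and empty otherwise, decides whether $k\in K$. So a learner can enumerate a $\Sigma_2$ system until it finds $(D,e)$ with $D\subseteq L\subseteq W_e$, and return $e$.

*ad 2.* Given a $K$-recursive learner $M$, take all pairs $(content(\sigma),M(\sigma))$ such that $\sigma$ is a non-empty stabilizing sequence for $M$ on $W_{M(\sigma)}$. This set is $\Sigma_2$ relative to $K$, hence $\Sigma_3$. Such a $\sigma$ is stabilizing on every language between $content(\sigma)$ and $W_{M(\sigma)}$. So the facts in Section 2.1 show that the set is a certificate system.

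Conversely, write the system as $\{(D,e)\mid\exists y\forall z\,R(D,e,y,z)\}$ with $R$ recursive in $K$. On an input of length $n$ with content $F$, find the least triple $(D,e,y)$ with code at most $n$ such that $D\subseteq F\subseteq W_e$ and $R(D,e,y,z)$ holds for all $z\le n$. Output $e$, or $0$ if there is none. On a text for $L\in\mathcal C$, the chosen triple converges to the least one with $D\subseteq L\subseteq W_e$ and $\forall z\,R(D,e,y,z)$. For this triple $W_e=L$.

*ad 3.* Given a learner, take all $(D,e)$ with $\emptyset\neq D\subseteq W_e$ for which there is a run with output $e$ whose no-languages all meet $D$ and whose yes-languages are all disjoint from $W_e$. This is a $\Sigma_3$ set, and a certificate system for the same reason as in 1.

Conversely, queries about languages equal to $\Sigma^*$ or $\emptyset$ now decide $\Sigma_2$ statements, so the learner can enumerate a $\Sigma_3$ system. It tests $D\subseteq L\subseteq W_e$ by queries about singletons and about $\overline{W_e}$. □

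## 4 Learning within a universe

### 4.1 Results for disjointness queries

Let $(\mathcal R_e)_{e\in\mathbb N}$ be a standard numbering of the r.e. sets of non-empty finite sets of words. A language *avoids* $\mathcal R_e$ if it includes no member of $\mathcal R_e$ as a subset. Each member then represents a true disjunction of non-membership statements. A *hitting set* for $\mathcal R_e$ is a language that meets every member.

A class $\mathcal U$ has the *disjunction property* if there are uniformly r.e. languages $H_{e,n}$ such that

- (D1) every $H_{e,n}$ is a hitting set for $\mathcal R_e$;
- (D2) if $L\in\mathcal U$ avoids $\mathcal R_e$, then $L\cap H_{e,n}=\emptyset$ for some $n$.

A limit learner may be refuted by a combination of words, while a disjointness query reacts to single words. The disjunction property bridges exactly this gap.

**Theorem 2** *For a universe $\mathcal U$ the following are equivalent.*

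1. *$\mathcal U$ has the disjunction property.*
2. *$DisQ=LimTxt$ on $\mathcal U$.*
3. *$ConsvTxt\subseteq DisQ$ on $\mathcal U$.*

*If they fail and $\mathcal U$ is uniformly r.e., then some uniformly r.e. subclass of $\mathcal U$ is in $ConsvTxt\setminus DisQ$.*

*Proof.* Clearly 2 implies 3.

*Part 1: 1 implies 2.* By $(*)$ it suffices to simulate a limit learner $M$ for a class $\mathcal C\subseteq\mathcal U$. From $\sigma$ compute $e(\sigma)$ with

$$\mathcal R_{e(\sigma)}=\{content(\sigma\tau)\mid M(\sigma\tau)\ne M(\sigma)\}.$$

A sequence $\sigma$ over $L$ is stabilizing on $L$ iff $L$ avoids $\mathcal R_{e(\sigma)}$. Using disjointness queries, search for $(\sigma,n)$ such that $\sigma$ is over the target $L$ and $L\cap H_{e(\sigma),n}=\emptyset$. The search succeeds by (D2). By (D1) the sequence found is stabilizing, so $M(\sigma)$ is a correct hypothesis.

*Part 2: 3 implies 1.* Let $(U_i)_{i\in\mathbb N}$ be a uniformly r.e. listing of $\mathcal U$ if there is one, and let $U_i=W_i$ otherwise. For $p=\langle e,i\rangle$, $X\subseteq\Sigma^*$, and $s\le\infty$, put

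$$[X,s]_p=a^pb\,\bigl(aX\cup\{b^r\mid r\in\mathbb N,\ r\le s\}\bigr),$$

$$T_p=\bigcup\bigl\{[U_{i,s},s]_p\ \big|\ s\in\mathbb N,\ U_{i,s}\text{ avoids }\mathcal R_{e,s}\bigr\}.$$

The stages $s$ in this union form a non-empty initial segment of $\mathbb N$. If $U_i$ avoids $\mathcal R_e$, then $T_p=[U_i,\infty]_p$. Otherwise $T_p$ is finite.

Call a finite set $E\subseteq[\Sigma^*,\infty]_p$ *$p$-bad* if $[F,s]_p\subseteq E$ for some $s$ and some $F\in\mathcal R_{e,s}$. This is decidable. No subset of $T_p$ is $p$-bad, because $[F,s]_p\subseteq[U_{i,s'},s']_p$ would give $F\subseteq U_{i,s'}$ and $F\in\mathcal R_{e,s'}$. Let

$$\mathcal C=\{T_{\langle e,i\rangle}\mid e\in\mathbb N,\ U_i\in\mathcal U\}\cup\{E\mid E\text{ is $p$-bad for some }p\}.$$

Then $\mathcal C\subseteq\mathcal U$, and $\mathcal C$ is uniformly r.e. if $\mathcal U$ is.

A conservative learner for $\mathcal C$ reads $p$ from the first word. It conjectures $T_p$ until the content of its input is $p$-bad, and from then on conjectures that content. By assumption, $\mathcal C$ therefore has a $DisQ$-learner.

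For a run $\rho$ of this learner, let $Y_\rho$ be the union of the yes-languages. Say that a finite set $D$ *supports* $\rho$ if it meets every no-language. In that case $\rho$ is the true run on every language between $D$ and $\overline{Y_\rho}$. Hence at most one member of $\mathcal C$ lies between these sets.

Given $e$, enumerate all triples $(i,\rho,D)$ such that $D$ supports $\rho$ and $D\subseteq[\Sigma^*,\infty]_p$, where $p=\langle e,i\rangle$. Associate with each triple the language

$$H=\begin{cases}\Sigma^*,&\text{if }Y_\rho\text{ meets }D\cup[\emptyset,\infty]_p,\\ \{w\mid a^pbaw\in Y_\rho\},&\text{otherwise.}\end{cases}$$

These languages are uniformly r.e. List them, together with repetitions of $\Sigma^*$, as $(H_{e,n})_{n\in\mathbb N}$.

For (D1), suppose that some $F\in\mathcal R_{e,s_0}$ is disjoint from $H$. Then $H$ is defined by the second case. The sets $D\cup[F,s]_p$ with $s\ge s_0$ are $p$-bad and lie between $D$ and $\overline{Y_\rho}$. There are infinitely many of them, a contradiction.

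For (D2), let $U_i\in\mathcal U$ avoid $\mathcal R_e$. Take the true run $\rho$ on $T_p=[U_i,\infty]_p$ and a finite $D\subseteq T_p$ supporting it. Since $Y_\rho\cap T_p=\emptyset$, the associated $H$ is disjoint from $U_i$. □

In a symmetric universe, the disjunction property can be applied to the statements "$w\in L$ or $w\notin L$". This yields decision procedures.

**Theorem 3** *Every bounded class has the disjunction property. A symmetric universe $\mathcal U$ satisfies $DisQ=LimTxt$ on $\mathcal U$ iff it is bounded.*

*Proof.* For a subclass of an indexable class $\{L_n\mid n\in\mathbb N\}$, let $H_{e,n}=\overline{L_n}$ if $L_n$ avoids $\mathcal R_e$, and $H_{e,n}=\Sigma^*$ otherwise. Failure of avoidance is an r.e. condition, so these languages are uniformly r.e. They satisfy (D1) and (D2).

By Theorem 2, it remains to show that a symmetric universe with the disjunction property is bounded. Choose $e$ with $\mathcal R_e=\{\{aw,bw\}\mid w\in\Sigma^*\}$. Enumerate $H_{e,n}$ until $aw$ or $bw$ appears, and put $w$ into $L_n$ iff $bw$ appears first. By (D1), "$w\in L_n$" is decidable.

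For $L\in\mathcal U$, the language $aL\cup b\overline L$ is in $\mathcal U$ and avoids $\mathcal R_e$. So it is disjoint from some $H_{e,n}$, and then $L_n=L$. □

### 4.2 Results for superset queries and behaviorally correct learning

A *rule* is a pair $(F,w)$ of a finite set of words and a word. A *calculus* $\Gamma$ is an r.e. set of rules. A language $L$ is *closed* under $\Gamma$ if $F\subseteq L$ implies $w\in L$ for all $(F,w)\in\Gamma$. We write $\Gamma(X)$ for the least closed superset of $X$.

A class $\mathcal U$ is *eventually finitely generated* if there are uniformly r.e. calculi $\Gamma_0,\Gamma_1,\dots$ with the following property: for every $L\in\mathcal U$ and all but finitely many $n$, there is a finite $F$ with $\Gamma_n(F)=L$.

**Theorem 4** *For a universe $\mathcal U$ the following are equivalent.*

1. *$\mathcal U$ is eventually finitely generated.*
2. *$BcTxt=LimTxt[K]$ on $\mathcal U$.*
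3. *$SupQ\subseteq BcTxt$ on $\mathcal U$.*

*The implication from 1 to 2 holds for every class $\mathcal U$ of non-empty r.e. languages.*

*Proof.* By $(*)$, 2 implies 3.

*Part 1: 1 implies 2.* By $(*)$ it suffices to learn a given $\mathcal C\subseteq\mathcal U$ in $LimTxt[K]$ behaviorally correctly. By Lemma 1, there is an effective list of triples $(D_c,e_c,Z_c)$, with $Z_c$ r.e., such that

$$\{(D_c,e_c)\mid Z_c\text{ is infinite}\}$$

is a certificate system for $\mathcal C$. Arrange that every triple is listed infinitely often.

On an input of length $n$ with content $F$, call $c$ *active* if $D_c\subseteq F\subseteq W_{e_c}$ and $\mathrm{card}(Z_c)\ge n$. This is an r.e. condition. The learner outputs an index of

$$\bigcup_{c\text{ active}}\bigl(W_{e_c}\cap\Gamma_c(F)\bigr).$$

Fix a text for $L\in\mathcal C$. Choose $d$ such that $Z_d$ is infinite and $W_{e_d}=L$. Because of the repetitions, we may take $d$ so large that, for every $c\ge d$, the language $L$ is the $\Gamma_c$-closure of a finite set.

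- Every $c\ge d$ contributes only words of $L$, since $\Gamma_c(F)\subseteq L$.
- For large $n$, the index $d$ is active and $\Gamma_d(F)=L$. So $d$ contributes all of $L$.
- Suppose $c<d$ is active for infinitely many $n$. Then $Z_c$ is infinite and $D_c\subseteq L\subseteq W_{e_c}$. Hence $W_{e_c}=L$, and $c$ contributes only words of $L$.

There are only finitely many $c<d$. So almost all hypotheses are correct.

*Part 2: 3 implies 1.* Put $u_{i,c}=a^iba^cb$ and $T_i=a^iba^*bW_i=\bigcup_c u_{i,c}W_i$. Let $\mathcal C$ consist of

- all $T_i$ with $W_i\in\mathcal U$;
- all $G\cup u_{i,c}W_c$ such that $i$ is arbitrary, $G\subseteq T_i$ is finite, $W_c\in\mathcal U$, and $W_c\not\subseteq W_i$.

Then $\mathcal C\subseteq\mathcal U$, and any word of a member reveals its parameter $i$.

*Claim 1.* $\mathcal C\in SupQ$.

*Proof of Claim 1.* For $z\in T_i$, the pair $(\{z\},T_i)$ is a certificate, because no member of the second kind is contained in $T_i$. For finite $G\subseteq T_i$ and $w\in W_c\setminus W_i$, the pair

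$$\bigl(G\cup\{u_{i,c}w\},\ G\cup u_{i,c}W_c\bigr)$$

is a certificate, because every member containing $u_{i,c}w$ contains all of $u_{i,c}W_c$. Taken over all $i$ and $c$, these pairs form a $\Sigma_2$ certificate system. Now apply Lemma 1. *qed Claim 1.*

By assumption, some $M$ learns $\mathcal C$ behaviorally correctly. List effectively all pairs $(i_k,\sigma_k)$ such that $\sigma_k$ is over $T_{i_k}$. Writing $i=i_k$, define

$$\Delta_k(X)=W_i\cup\{w\mid u_{i,c}w\in W_{M(\sigma_k\tau)}\text{ for some $c$ and some $\tau$ over }u_{i,c}X\}.$$

The operator $\Delta_k$ is monotone, and $\Delta_k(F)$ is r.e. uniformly in $k$ and the finite set $F$.

*Claim 2.* For every $L\in\mathcal U$ and every $k$, some finite $F\subseteq L$ satisfies $L\subseteq\Delta_k(F)$.

*Proof of Claim 2.* Let $i=i_k$. If $L\subseteq W_i$, any $F$ will do. Otherwise choose $c$ with $W_c=L$. Then $A=content(\sigma_k)\cup u_{i,c}L$ belongs to $\mathcal C$, and $\sigma_k$ followed by a text for $u_{i,c}L$ is a text for $A$. So $W_{M(\sigma_k\tau)}=A$ for some $\tau$ over $u_{i,c}L$. Take $F$ with $content(\tau)=u_{i,c}F$. *qed Claim 2.*

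*Claim 3.* For every $L\in\mathcal U$, some $k$ satisfies $\Delta_k(L)\subseteq L$.

*Proof of Claim 3.* Let $L=W_i$. As $M$ learns $T_i$, there is a $k$ with $i_k=i$ and $W_{M(\sigma_k\tau)}=T_i$ for all $\tau$ over $T_i$. Every sequence over $u_{i,c}L$ is over $T_i$, and $u_{i,c}w\in T_i$ implies $w\in L$. *qed Claim 3.*

Let $\Gamma_n$ consist of all rules $(F,w)$ with $w\in\bigcap_{k\le n}\Delta_k(F)$. Let $L\in\mathcal U$. By Claim 3, $L$ is closed under $\Gamma_n$ for almost all $n$. For such an $n$, let $F$ be the union of the finite sets given by Claim 2 for $k=0,\dots,n$. Then $\Gamma_n(F)=L$. □

The following criterion covers the bounded classes and an unbounded example needed later. Recall that a $\Pi^0_1$ class of languages is the set of infinite branches of a recursive binary tree, read as characteristic sequences. Trees with finitely many branches play a related role in [15].

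**Lemma 5** *Let $P_0,P_1,\dots$ be uniformly $\Pi^0_1$ classes of languages, each with finitely many members. Then their union is eventually finitely generated. In particular, so is every bounded class.*

*Proof.* Let $\Gamma_n$ contain $(F,w)$ iff no $X\in P_0\cup\dots\cup P_n$ satisfies $F\subseteq X$ and $w\notin X$. By König's lemma this is an r.e. condition.

Let $L\in P_j$ and $n\ge j$. Then $L$ is closed under $\Gamma_n$. For each of the finitely many $X\in P_0\cup\dots\cup P_n$ with $L\not\subseteq X$, choose a word in $L\setminus X$. These words form a set $F$ with $\Gamma_n(F)=L$.

For a subclass of an indexable class $\{L_j\mid j\in\mathbb N\}$, take $P_j=\{L_j\}$. □

Together with Lemma 1 and Theorem 4, this gives the following characterization.

**Corollary 6** *A bounded class of non-empty languages is in $BcTxt$ iff it has a $\Sigma_3$ certificate system. Equivalently, it is learnable with disjointness queries about uniformly $K$-r.e. languages and a $W$-index as the final hypothesis.*

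In an indexable class, the pairs consisting of a member and one of its tell-tales form a $\Pi_2$ set. So Corollary 6 includes the theorem of [4] quoted in the introduction.

For time classes, the last assertion of Lemma 5 has a converse. Let $\mathcal T$ be any non-empty set of non-decreasing time-constructible functions $t$ with $t(m)>m$. Let $\mathcal U_{\mathcal T}$ consist of the non-empty languages decidable in deterministic time $O(t^k)$ for some $t\in\mathcal T$ and some $k$. This is a symmetric universe. The proof below uses delayed diagonalization in the manner of Ladner [13].

**Theorem 7** *The following are equivalent: $\mathcal U_{\mathcal T}$ is bounded; $DisQ=LimTxt$ on $\mathcal U_{\mathcal T}$; $BcTxt=LimTxt[K]$ on $\mathcal U_{\mathcal T}$.*

*Proof.* By Theorems 3 and 4 and Lemma 5, it suffices to derive boundedness from calculi $(\Gamma_n)_{n\in\mathbb N}$ witnessing eventual finite generation.

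For a finite or infinite binary sequence $\alpha$, let $X_\alpha=\{a^r\mid\alpha(r)=1\}$. Consider the procedure that, given a finite $\alpha$, searches for $n\ge|\alpha|$ and $j$ with

$$a^{|\alpha|+j}\in\Gamma_n(X_{\alpha1^j})$$

and returns $\alpha^+=\alpha1^j0$. It always halts, because the regular language $X_{\alpha1^\infty}$ is the $\Gamma_n$-closure of a finite set for almost all $n$. If $\beta$ extends $\alpha^+$, then $X_\beta$ is not closed under the calculus $\Gamma_n$ found. Let $h(m)$ be the maximal running time of the procedure on inputs of length $m$. The function $h$ is recursive.

Fix $t\in\mathcal T$. Build an infinite sequence $\beta$ in rounds, starting with $\alpha=1$. In each round, run the procedure on $\alpha$ for $t(|\alpha|)$ steps. If it halts, replace $\alpha$ by $\alpha^+$ and call the round successful. Otherwise replace $\alpha$ by $\alpha0$.

The bit $\beta(m)$ is known after at most $m$ rounds, each taking time polynomial in $t(m)$. So $X_\beta\in\mathcal U_{\mathcal T}$, and $X_\beta$ is closed under almost all $\Gamma_n$. Hence only finitely many rounds are successful. After the last of them, every further length occurs in an unsuccessful round. Therefore $t(m)<h(m)$ for almost all $m$.

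As $t\in\mathcal T$ was arbitrary, every language in $\mathcal U_{\mathcal T}$ is decidable in time $O(2^h)$. □

### 4.3 The four hierarchies

We now turn to all eight types in $(*)$. On bounded universes they are linearly ordered.

**Theorem 8** *On every bounded universe,*

$$ConsvTxt\subset DisQ=LimTxt\subset SupQ\subset BcTxt=LimTxt[K]\subset DisQ_K\subset SupQ_K .$$

*Each separation is witnessed by a class of regular languages.*

*Proof.* The inclusions and equalities follow from $(*)$, Theorems 2–4, and Lemma 5. The last two separations are Theorems 8 and 9 of [11]. Their witnesses consist of finite languages and languages of the forms $a^ib^*$, $a^ib^+a^+$, and $a^ib^+\{a,\dots,a^{s+1}\}$, all of which are regular.

For the other three we use standard codings. Let $X_i=X_i^\infty=a^ib^+$ and $X_i^n=\{a^ib,\dots,a^ib^{n+1}\}$. For $B\subseteq\mathbb N$, put

$$\mathcal C_B=\{X_i\mid i\in B\}\cup\{X_i^n\mid i\notin B,\ n\in\mathbb N\}.$$

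Recall that $\mathrm{Inf}=\{i\mid W_i\text{ is infinite}\}$ is $\Pi_2$ but not $\Sigma_2$.

*Part 1: $\mathcal C_{\overline K}\in LimTxt\setminus ConsvTxt$.* A learner conjectures $X_i$ until $i$ appears in $K$, and afterwards the content of its input. Suppose $M$ is a conservative learner. Then $i\notin K$ iff there are $n$ and $\sigma$ over $X_i^n$ with $X_i^{n+1}\subseteq W_{M(\sigma)}$. Indeed, such a hypothesis is needed to learn $X_i$, and it can never be abandoned when the target is $X_i^n$. So $\overline K$ would be r.e.

*Part 2: $\{X_i^{n+\mathrm{card}(W_i)}\mid i,n\in\mathbb N\}\in SupQ\setminus LimTxt$.* A query learner finds a word of the target, and thereby $i$. It then returns $X_i^{n+\mathrm{card}(W_i)}$ for the least $n$ for which this language contains the target.

A limit learner would have a stabilizing sequence on $X_i$ iff $i\in\mathrm{Inf}$. For if $i\notin\mathrm{Inf}$, such a sequence would be stabilizing on infinitely many members of the class. So $\mathrm{Inf}$ would be $\Sigma_2$.

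*Part 3: $\mathcal C_{\mathrm{Inf}}\in LimTxt[K]\setminus SupQ$.* With oracle $K$, decide $i\in\mathrm{Inf}$ in the limit, and conjecture $X_i$ or the content accordingly. For any certificate system $S$, we have $i\in\mathrm{Inf}$ iff there are $(D,e)\in S$ and $n$ with $D\subseteq X_i^n$ and $X_i^{n+1}\subseteq W_e$. So $S$ is not $\Sigma_2$, and Lemma 1 applies. □

The class $\mathcal C_{\mathrm{Inf}}$ also shows that Theorem 8 cannot be reduced to the indexable case by enlarging the target class. A learnable superclass cannot contain $X_i$ together with all $X_i^n$, so it contains $X_i$ iff $i\in\mathrm{Inf}$. If it were indexable, $\mathrm{Inf}$ would be $\Sigma_2$.

**Theorem 9** *Let $\mathcal U$ be a universe, and let $I$ and $J$ be among the eight types in $(*)$. Then $I\subseteq J$ on $\mathcal U$ iff one of the following holds.*

1. *The inclusion is a consequence of $(*)$.*
2. *$I\in\{ConsvTxt,LimTxt\}$, $J=DisQ$, and $\mathcal U$ has the disjunction property.*
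3. *$I\in\{SupQ,LimTxt[K]\}$, $J=BcTxt$, and $\mathcal U$ is eventually finitely generated.*

*Proof.* An inclusion that holds on $\mathcal U$ holds on the regular languages, so it follows from the chain in Theorem 8. Exactly four consequences of that chain are not consequences of $(*)$, namely those named in 2 and 3. Theorems 2 and 4 decide these. □

It remains to see that all four combinations occur. Two notions from complexity theory provide the mixed cases.

A language $L$ is *cheatable*, cf. [1,5], if there are a constant $k$ and a polynomial-time function with the following property. Given any tuple $(x_1,\dots,x_m)$ of words, the function lists at most $k$ binary strings, one of which is the characteristic string of $L$ on the tuple.

A language $L$ is *P-selective* [17] if some polynomial-time function $g$ satisfies $g(x,y)\in\{x,y\}$, and $g(x,y)\in L$ implies $x,y\in L$. (Here $g$ returns the word that the usual selector rejects.)

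**Theorem 10** *The families below are universes with the stated properties. Hence exactly four hierarchies occur on universes.*

| Universe | $DisQ=LimTxt$ | $BcTxt=LimTxt[K]$ |
|---|:---:|:---:|
| regular languages | yes | yes |
| recursive cheatable languages | no | yes |
| recursive P-selective languages | yes | no |
| recursive languages | no | no |

*Proof.* The first row is an instance of Theorem 8. The last row follows from the middle two.

Let $L'$ be one of $aL$, $bL$, $a^*bL$, $L\cup R$. Given $z$, one can in polynomial time either decide $z\in L'$ or find a word $x$ with $z\in L'\Leftrightarrow x\in L$. Such reductions preserve cheatability and P-selectivity, so both families are universes. Negating an answer also preserves cheatability, so the cheatable universe is symmetric.

*Part 1: the cheatable languages.* List all pairs $(k_j,f_j)$, where $f_j$ is a clocked polynomial-time function whose output is truncated to $k_j$ strings. Let $P_j$ consist of all languages whose characteristic string on every tuple is listed by $f_j$. These are uniformly $\Pi^0_1$ classes. Any $k_j+1$ distinct languages are distinguished on some tuple, so $\mathrm{card}(P_j)\le k_j$. Lemma 5 and Theorem 4 give the second equality.

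By Theorem 3, the first equality fails if the universe is unbounded. We use the familiar sparse diagonalization, cf. [1]. Let $\{L_i\mid i\in\mathbb N\}$ be indexable. Put $m_0=0$ and $m_{i+1}=m_i+1+s_i$, where $s_i$ is the time taken to decide $a^{m_i}\in L_i$. The recursive language

$$L=\{b\}\cup\{a^{m_i}\mid a^{m_i}\notin L_i\}$$

differs from every $L_i$. In time polynomial in $N$, one can find all $m_i\le N$ and decide $a^{m_i}\in L$ for all but the last of them. Thus $L$ is cheatable with $k=2$.

*Part 2: the P-selective languages.* List effectively all polynomial-time functions $g_n$ with $g_n(x,y)\in\{x,y\}$. Applying $g_n$ successively to the elements of a non-empty finite set $F$ yields a word $g_n(F)\in F$. Put $H_{e,n}=\{g_n(F)\mid F\in\mathcal R_e\}$. Then (D1) holds. If $g_n$ witnesses that $L$ is P-selective, then $F\not\subseteq L$ implies $g_n(F)\notin L$. So (D2) holds, and Theorem 2 gives the first equality.

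Suppose that calculi $\Gamma_n$ witness eventual finite generation. Let $v(w)\in[0,1)$ be the value of $w$ as a binary fraction, reading $a$ as $0$ and every other letter as $1$. For each computable real $\alpha\in(0,1]$, the language $L_\alpha=\{w\mid v(w)<\alpha\}$ is non-empty, recursive, and P-selective.

Given $k$ and dyadic rationals $0<p<q\le1$, search for $n\ge k$, a finite set $F$, a word $w\in\Gamma_n(F)$, and dyadic rationals $p',q'$ with

$$\max(\{p\}\cup v(F))<p'<q'<v(w)<q\qquad\text{and}\qquad q'-p'<2^{-k}.$$

The search succeeds, since $L_q=\Gamma_n(F)$ for some $n\ge k$ and some finite $F$. For all $\alpha\in[p',q']$ we have $F\subseteq L_\alpha$ and $w\notin L_\alpha$, so $L_\alpha$ is not closed under $\Gamma_n$.

Iterating this for $k=0,1,\dots$ produces nested intervals converging to a computable real $\alpha\in(0,1)$. Then $L_\alpha$ fails to be closed under infinitely many $\Gamma_n$, a contradiction. By Theorem 4 the second equality fails. □

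## 5 Discussion

So far we have restricted the languages and left the target class arbitrary. We now examine the other candidate cause considered in [11], the enumerability of the class.

By the prudence theorems of Fulk [9] and of Jain, Stephan, and Ye [12], every class in $LimTxt$ or $BcTxt$ has a uniformly r.e. superclass of the same type. Theorem 11 of [11] constructs such a superclass in $SupQ$ for one particular class, the graphs of the recursive functions. The next theorem does so for all classes in $SupQ$ and in $LimTxt[K]$. The superclass stays inside the given universe and is enumerated without an oracle. Step 3 of the proof uses Fulk's case distinction.

**Theorem 11** *Let $\mathcal U$ be a uniformly r.e. universe, and let $I$ be $SupQ$ or $LimTxt[K]$. Every subclass of $\mathcal U$ in $I$ is contained in a uniformly r.e. subclass of $\mathcal U$ in $I$.*

*Proof.* Let $(U_i)_{i\in\mathbb N}$ list $\mathcal U$, and let $\mathcal C\subseteq\mathcal U$ be in $I$. We speak of Case S if $I=SupQ$ and of Case L otherwise. By Lemma 1, $\mathcal C$ has a certificate system $\{(D,e)\mid\exists y\,Q(D,e,y)\}$, where $Q$ is $\Pi_1$ in Case S and $\Pi_2$ in Case L.

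Let $c$ range over codes of tuples $(D,e,y,i)$ with $D\ne\emptyset$. Choose uniformly r.e. sets $Z_c$ that are infinite iff $Q(D,e,y)$ holds and $W_e=U_i$. Put

$$D_c=D,\qquad V_c=D\cup\bigcup_{s\le\mathrm{card}(Z_c)}W_{e,s}.$$

If $Z_c$ is infinite, then $V_c=W_e=U_i$. Otherwise $V_c$ is finite. In either case $V_c\in\mathcal U$.

In Case S, call $c$ *valid* if $Q(D,e,y)$ holds. In Case L, call $c$ *valid* if $Z_c$ is infinite. For valid $c$, the pair $(D_c,V_c)$ is a certificate for $\mathcal C$. Every member of $\mathcal C$ is $V_c$ for some valid $c$.

*Step 1: a $\Sigma_2$ superclass.* Call $c$ *blocked* if $D_d\subseteq V_c\subseteq V_d$ for some valid $d<c$. This is a $\Pi_2$ condition. Let $N$ be the set of valid unblocked indices in Case S, and the set of all unblocked indices in Case L. In both cases $N$ is $\Sigma_2$. Put $\mathcal D_0=\{V_c\mid c\in N\}$.

For $L\in\mathcal C$, the least valid $c$ with $V_c=L$ is unblocked, since a blocking index $d$ would satisfy $V_d=L$. Hence $\mathcal C\subseteq\mathcal D_0$.

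*Step 2: $\mathcal D_0\in I$.* Consider the pairs $(E,V_c)$ such that $c\in N$ is valid, $E$ is finite, $D_c\subseteq E\subseteq V_c$, and every $d<c$ satisfies the following.

- In Case S: $d$ is not valid, or $E\not\subseteq V_d$, or $V_d\not\subseteq V_c$.
- In Case L: $E\not\subseteq V_d$, or $V_c\subseteq V_d$.

These pairs form a $\Sigma_2$ set in Case S and a $\Sigma_3$ set in Case L.

Each of them is a certificate for $\mathcal D_0$. Indeed, let $d\in N$ and $E\subseteq V_d\subseteq V_c$. Then $d\le c$, since otherwise $c$ would block $d$. If $d<c$, the condition above yields a contradiction in Case S and $V_d=V_c$ in Case L.

For each valid $c\in N$, all sufficiently large finite $E\subseteq V_c$ qualify. This is clear in Case L. In Case S, a valid $d<c$ does not block $c$, so $V_c\not\subseteq V_d$ or $D_d\not\subseteq V_c$, and the latter implies $V_d\not\subseteq V_c$.

All remaining members of $\mathcal D_0$ are finite. Adding all pairs $(F,F)$ therefore gives a certificate system, and $\mathcal D_0\in I$ by Lemma 1.

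*Step 3: enumeration.* If $\Sigma^*\in\mathcal D_0$, let $\mathcal D_1=\mathcal D_0$. Otherwise let $\mathcal D_1$ consist of $\mathcal D_0$ and all initial segments $\{w_0,\dots,w_m\}$.

In the second case we still have $\mathcal D_1\in I$. Keep all pairs $(F,F)$, and keep $(E,V_c)$ only if there are $x<y$ with $w_x\notin V_c$ and $w_y\in E$. This $\Sigma_2$ condition ensures that no initial segment lies between $E$ and $V_c$. It holds for all sufficiently large $E$ whenever $V_c\ne\Sigma^*$ is infinite.

Write $N=\{c\mid\exists y\forall z\,R(c,y,z)\}$ with $R$ recursive. For each pair $(c,y)$, enumerate $V_c$ while searching for a $z$ with $\neg R(c,y,z)$. If one is found, extend the finite set enumerated so far to $\Sigma^*$ in the first case, and to an initial segment in the second. The result is a uniformly r.e. class between $\mathcal D_0$ and $\mathcal D_1\subseteq\mathcal U$. It contains $\mathcal C$ and belongs to $I$. □

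**Corollary 12** *Let $\mathcal U$ be a uniformly r.e. universe, and let $I$ and $J$ be among $ConsvTxt$, $DisQ$, $LimTxt$, $SupQ$, $BcTxt$, $LimTxt[K]$. If every uniformly r.e. subclass of $\mathcal U$ in $I$ belongs to $J$, then $I\subseteq J$ on $\mathcal U$.*

*Proof.* By Theorem 9, a failure of $I\subseteq J$ on $\mathcal U$ is witnessed by the class from Theorem 2, the class from Theorem 4, or one of the three classes constructed for Theorem 8.

The class from Theorem 2 is uniformly r.e., and so is the class in Part 2 of Theorem 8. The class $\mathcal C_{\overline K}$ is listed by the $X_i^n$ with $i\in K$, together with the languages obtained by enumerating $X_i^0,X_i^1,\dots$ until $i$ appears in $K$. To the remaining two classes apply Theorem 11, within $\mathcal U$ and within the regular languages, respectively. A superclass of a class outside $J$ is again outside $J$. □

Theorem 11 does not extend to $DisQ_K$, nor Corollary 12 to all eight types. By Theorems 8 and 10 of [11], $DisQ_K$ and $LimTxt[K]$ agree on uniformly r.e. classes but differ on a class of regular languages. We have not treated uniformly recursive hypothesis spaces, or the comparison of $DisQ_K$ with $SupQ_K$ on uniformly r.e. classes.

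The equalities for indexable classes thus have different origins. The equality $LimTxt[K]=DisQ_K$ follows from enumerability and holds on no universe. The equalities $DisQ=LimTxt$ and $BcTxt=LimTxt[K]$ are governed by two independent properties of the languages, both of which follow from a common recursive time bound. The second can hold even for undecidable languages. For example, finitely axiomatizable first-order theories in a fixed recursive signature are finitely generated in a single calculus. By Theorem 4, any class of such theories that is learnable in the limit with the halting oracle is behaviorally correctly learnable without it.
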